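\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\fr}{frac}

\title{Inference after multiple hypothesis testing\\ in near-linear expected time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimates of effects that survive a multiple testing procedure can be corrected for selection by conditioning on the outcome of the procedure. The correction requires the conditional support of a $t$-statistic. For $m$ effects, Dzemski, Okui and Wang (2025) compute this set in $O(m^3\log m)$ time. We reduce the cost to $O(m^2\log m)$ for all of their step-down and step-up rules. This is optimal up to the logarithm, because the support can consist of $\lfloor m^2/4\rfloor+1$ intervals. We then show that Gaussian data admit a much faster solution. For rules with rank-based thresholds, such as Holm and Benjamini--Hochberg, we give a deterministic algorithm that is exact on every input. It finds the support within $T$ standard errors of the estimate in expected time $O(\lambda^{-1/2}Tm\log^8m)$, uniformly over the true effects, where $\lambda$ is the smallest eigenvalue of the correlation matrix. A similar bound holds for the entire support. No near-linear worst-case bound is possible for these rules.
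\end{abstract}

\section{Introduction}

A study with many outcomes, treatments or subgroups usually applies a multiple testing procedure and then reports how large the significant effects are. Because these effects were chosen for their large estimates, the usual estimators and confidence intervals are no longer reliable.

Dzemski, Okui and Wang (2025, henceforth DOW) solve this problem for step-down and step-up tests. They obtain median-unbiased estimators and exact confidence intervals from a Gaussian distribution truncated to a set that they call the conditional support. The scale at which their method can be used depends on the cost of finding this set. Their central technical result, Theorem~3, bounds the cost by $O(m^3\log m)$ for each significant effect, where $m$ is the number of tested effects.

This paper strengthens that theorem in two ways. First, we determine the worst-case cost up to a logarithmic factor. The support can always be found in $O(m^2\log m)$ time, also for the bootstrap thresholds of Romano and Wolf (2005), and it can have a quadratic number of components.

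Second, and this is our main result, we go below the quadratic barrier in the Gaussian model on which the inference is based. For the procedures of Holm (1979), Benjamini and Hochberg (1995) and Benjamini and Yekutieli (2001), and for every other rule whose thresholds depend only on rank, we find the support on a window around the estimate in expected time that is nearly linear in $m$. The bound allows any effect sizes, any number of rejections and any correlation matrix whose smallest eigenvalue is not too small. It extends to the whole real line at the price of a factor that grows with the largest standardised effect. The output is exact for all data, and only the running time is random.

The difficulty is that the statistics may cross the thresholds a quadratic number of times, even on a short window and even for Gaussian data. A faster algorithm must certify that almost all crossings are irrelevant without listing them. Ours does so with counts that are accurate to about the square root of the number of statistics involved. We prove that such counts are inconclusive in only a few places at each scale.

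\paragraph{Relation to the literature}
The inference method is the polyhedral approach of Lee, Sun, Sun and Taylor (2016). Reid, Taylor and Tibshirani (2017) apply it after Benjamini--Hochberg selection with independent statistics, where the support has a closed form. DOW allow for correlation. They also give a refinement based on Bentley and Ottmann (1979), whose worst-case bound remains cubic in the number of significant effects. Parametric programming (Duy and Takeuchi 2022; Katsuoka, Shiraishi, Nishino and Takeuchi 2026) applies to very general selection rules, but visits in turn every interval on which the rule's computation is unchanged.

The closest earlier algorithm comes from work on false discovery rates. Fithian and Lei (2022) follow the number of Benjamini--Hochberg rejections along the same line that we study; see also Lee and Ren (2024). Their homotopy pays for every crossing of a threshold by a statistic. A roughly quadratic bound for step-up rules is therefore implicit in their work. What our Theorem~\ref{thm:sweep} adds is the case of thresholds that depend on the identities of the remaining hypotheses. We know of no earlier lower bound or subquadratic guarantee of the kind in Theorems~\ref{thm:lower} and~\ref{thm:main}.

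Our first algorithm is a Bentley--Ottmann sweep. The approximate counts in the second are a one-sided version of the fast discrete Radon transform of G\"otz and Druckm\"uller (1996) and Brady (1998). Its analysis is a smoothed analysis in the sense of Spielman and Teng (2004), with sampling error as the perturbation.

\paragraph{Organisation of the paper}
Section~\ref{sec:setup} presents the setting, the algorithms and the three theorems. Section~\ref{sec:discussion} discusses their scope, and Section~\ref{sec:conclusion} lists open questions. Implementation details and proofs are collected in the appendix.

\section{Setup and procedures}\label{sec:setup}

\subsection{Test statistics and selection rules}

Let $X\sim N(\mu,\Omega)$ be the vector of $m\ge2$ $t$-statistics. Here $\mu_h$ is effect $h$ divided by its standard error and $\Omega$ is a correlation matrix. The \emph{score} $y_h$ is $X_h$ for one-sided testing and $|X_h|$ for two-sided testing. Let $\pi$ order the scores from largest to smallest and put $A_j=\{\pi(j),\dots,\pi(m)\}$.

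A \emph{step-down rule} is given by a positive function $\bar x$ on sets of effects that is nondecreasing under inclusion. Position $j$ passes if $y_{\pi(j)}\ge\bar x(A_j)$, and $R$ is the largest $j$ such that positions $1,\dots,j$ all pass. A \emph{step-up rule} is given by numbers $c_1\ge\dots\ge c_m>0$. Position $j$ passes if $y_{\pi(j)}\ge c_j$, and $R$ is the last position that passes. In both cases $R=0$ if there is no such position, and the significant effects are $\hat S=\{\pi(1),\dots,\pi(R)\}$. Thresholds do not increase with the position, so tied scores are rejected together and the tie-breaking is irrelevant.

We call a rule \emph{rank-based} if it is a step-up rule, or a step-down rule with $\bar x(A)=c_{m+1-|A|}$.

\subsection{The conditional support}

For $x\in\mathbb R^m$ and $a\in[-1,1]^m$, write $y_h(t)$, $R(t)$ and $\hat S(t)$ for the quantities above when the statistics equal $x+at$. We refer to $t$ as time. Given a nonempty set $S$, the \emph{support} is
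\[
\{t:\hat S(t)=S\}\qquad\text{or}\qquad\{t:\hat S(t)\supseteq S\},
\]
according to the selection event. The event $s\in\hat S$ is a special case of the second.

For inference on $s\in S$, take $x=X$ and $a=\Omega_{\bullet,s}$. Given the selection event and $Z=X-aX_s$, the statistic $X_s$ is distributed as $N(\mu_s,1)$ truncated to the support shifted by $X_s$. This shifted set depends on the data only through $Z$ and is DOW's $\mathcal X_s(Z,S)$. Inverting the truncated distribution function in $\mu_s$ gives their estimator and confidence interval.

To \emph{compute} the support means to list, in order, disjoint intervals whose union differs from it by finitely many points. Such points have no effect on the inference. Arithmetic, comparisons and rounding have unit cost. As in DOW, so does one evaluation of $\bar x$, unless we say otherwise.

\subsection{An algorithm for general thresholds}

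When the scores in positions $j$ and $j+1$ change places, the only set among $A_1,\dots,A_m$ that changes is $A_{j+1}$. Hence only two of the $m$ comparisons have to be revised.\footnote{For two-sided tests, scores can change places where two statistics are equal and also where they sum to zero. Both kinds of point must be included.}

\begin{algorithm}[Sweep]\label{alg:sweep}\leavevmode
\begin{enumerate}[label=(\Alph*),nosep]
\item Sort the scores for $t\to-\infty$. For each position, open a record holding its occupant and its threshold.
\item Keep in a priority queue, for each pair of neighbours, the next time immediately after which they are in the wrong order. Repeatedly take the earliest such time, swap the pair, close the two records and open two new ones.
\item For each record, find when during its lifetime the position passes. Sort these times together with the swap times. Scan them to obtain $R(t)$ and the last position $p(t)$ held by a member of $S$.
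\item Return $\{t:p(t)=R(t)=|S|\}$ for the event $\hat S=S$, and $\{t:p(t)\le R(t)\}$ for $\hat S\supseteq S$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Worst-case running time]\label{thm:sweep}
For every step-down or step-up rule, one-sided or two-sided, and both selection events, Algorithm~\ref{alg:sweep} computes the support in $O(m^2\log m)$ time. For a step-down rule and the event $\hat S=S$, time $O(m+|S|^2\log|S|)$ suffices. For Romano--Wolf thresholds based on $B$ given bootstrap draws, the time including all threshold evaluations is $O(m^2(B+\log m))$.
\end{theorem}

\subsection{The number of intervals}

Call an input \emph{admissible} if $a=\Omega_{\bullet,s}$ for some positive definite correlation matrix $\Omega$ and some $s\in S$. The next result concerns the event $\hat S=S$ and holds for one-sided and two-sided testing.

\begin{theorem}[Lower bounds]\label{thm:lower}\leavevmode
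\begin{enumerate}[label=(\alph*),nosep]
\item For all $p,q\ge1$ with $p+q=m$, there are a step-down rule and an admissible input with $p$ positive and $q$ negative slopes whose support has at least $pq+1$ intervals.
\item Fix $K\ge1$ and let $m$ be large. Take any rank-based rule whose gaps $c_k-c_{k+1}$, $m/5\le k\le4m/5$, are positive and within a factor $K$ of each other. Some admissible input has a support with at least $m^{3/2}/C_K$ intervals, where $C_K$ depends only on $K$. If these gaps are equal, $m^{3/2}$ can be replaced by $m^2$.
\end{enumerate}
\end{theorem}

Thus Theorem~\ref{thm:sweep} is optimal up to the logarithm, even within the class of rank-based rules. DOW prove the upper bound $pq+1$ for one-sided step-down rules, and part (a) shows that it is attained. Part (b) covers the Holm, Benjamini--Hochberg and Benjamini--Yekutieli procedures, so none of them admits a near-linear worst-case algorithm.

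\subsection{A near-linear algorithm for rank-based rules}\label{sec:fast}

We first put all rank-based rules in a common form. We are given $n\le2m$ lines with slopes in $[-1,1]$, \emph{levels} $\gamma_1\ge\dots\ge\gamma_m$ and an integer $k_0$. Let $N(t,c)$ be the number of lines with height at least $c$ at time $t$. Level $k$ \emph{fails} at $t$ if
\[
N(t,\gamma_k)<k+k_0 .
\]
Let $k^*(t)$ be the first level that fails, with $k^*(t)=m+1$ if none does.

For a step-down rule, use the lines $x_h+a_ht$, together with their negatives if the test is two-sided. With $\gamma_k=c_k$ and $k_0=0$ we have $R=k^*-1$. For a step-up rule, negate these lines and put $\gamma_k=-c_{m+1-k}$ and $k_0=n-m$. Then $R=m+1-k^*$ at all but finitely many times.\footnote{A constant score that equals a threshold is first raised slightly, without changing any of its comparisons with the thresholds. In the Gaussian model this case has probability zero.} In either case,
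\begin{equation}\label{eq:recover}
\hat S(t)\supseteq S\iff R(t)\ge1\ \text{ and }\ \min_{h\in S}y_h(t)\ge c_{R(t)},
\end{equation}
and $\hat S(t)=S$ if in addition $R(t)=|S|$. It is therefore enough to compute $k^*$.

Consider the window $0\le t\le1$ and write $\Lambda=\log m$. For $\delta\in\{1,\frac12,\frac14,\dots\}$ and integers $i,j$, a \emph{column} is an interval $J=[i\delta,(i+1)\delta]$ of times and a \emph{row} is an interval $I=[j\delta,(j+1)\delta)$ of heights. They define the closed square $Q=J\times\bar I$. With $Q$ we store the $n_Q$ lines that meet it and the number $b_Q$ of lines that pass above it. Lemma~\ref{lem:test} in the appendix provides a \emph{rounding test}. It lowers the stored lines to a grid with about $\sqrt{n_Q\Lambda}$ steps per side and \emph{clears} $Q$ only if no level in $I$ fails anywhere on $J$.

\begin{algorithm}[Search of one window]\label{alg:search}
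Set $U=[0,1]$. Process the unit squares whose rows contain a level, from top to bottom, and finally put $k^*=m+1$ on what remains of $U$. A square $Q=J\times\bar I$ is processed as follows.
\begin{enumerate}[label=(\Alph*),nosep]
\item If $I$ contains no level, or $J\cap U$ has length zero, stop.
\item If $n_Q\le\Lambda^2$, find the first failing level in $I$ as a function of $t\in J$. At each $t\in U$ where there is one, record it as $k^*(t)$ and remove $t$ from $U$. Stop.
\item If the rounding test clears $Q$, stop.
\item \emph{Split} $Q$: process its two upper quarters and then its two lower quarters.
\end{enumerate}
\end{algorithm}

The \emph{combined algorithm} covers the required range of times by windows, runs Algorithm~\ref{alg:search} on each and applies \eqref{eq:recover}. Appendix~\ref{app:cover} gives the windows for the whole line. As a safeguard against degenerate inputs, it alternates these operations with those of Algorithm~\ref{alg:sweep} and returns the answer that is finished first. It does not use $\mu$ or the eigenvalues of $\Omega$.

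\begin{theorem}[Near-linear expected time]\label{thm:main}
Take any rank-based rule, one-sided or two-sided, and either selection event. On every input, the combined algorithm is correct and takes $O(m^2\log m)$ time. Now let $x=X\sim N(\mu,\Omega)$ and $a=\Omega_{\bullet,s}$, where $s$ and $S$ may depend on $X$. Let $\lambda>0$ be the smallest eigenvalue of $\Omega$.
\begin{enumerate}[label=(\alph*),nosep]
\item For every $T\ge1$, the part of the support in $[-T,T]$ is computed in expected time
\[
O\big(\lambda^{-1/2}\,T\,m\log^8m\big).
\]
\item The entire support is computed in the same expected time with $T$ replaced by
\[
(1+c_1+\|\mu\|_\infty)\log(2/\omega),
\]
where $\omega$ is the smallest nonzero absolute entry of $\Omega$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\section{Discussion and extensions}\label{sec:discussion}

\subsection{Choice of window}

For the standard procedures, $c_1=O(\sqrt{\log m})$. Part (b) then gives the entire support in time $m(\log m)^{O(1)}$ whenever $\|\mu\|_\infty$, $1/\lambda$ and $\log(1/\omega)$ are at most polylogarithmic. This includes designs in which all effects are on the margin of significance.

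Part (a) restricts neither $\mu$ nor $\omega$, and a window often suffices. Suppose that a two-sided test yields $\hat S=S$ and that some $h\notin S$ has $|\Omega_{h,s}|\ge2c_1/T$. On the support of this event we have $|X_h+a_ht|<c_1$, and also $|X_h|<c_1$, so the entire support lies in $[-T,T]$. More generally, for a hypothesised $\mu_s$ within $T/2$ of $X_s$, the Gaussian mass outside the window is at most $2e^{-T^2/8}$. Ignoring it changes the truncated distribution function by at most this amount divided by the mass of the computed part of the support.

\subsection{Estimated covariance matrices}

Correctness and the worst-case bounds do not depend on how the input was generated. Both algorithms can therefore be applied to studentised statistics and estimated correlations, and Algorithm~\ref{alg:sweep} also to estimated threshold functions. The estimators and intervals obtained from the entire support are those of DOW, with the same statistical properties. The bounds on expected time, in contrast, are proved only for Gaussian statistics.

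\section{Conclusion}\label{sec:conclusion}

Up to a logarithmic factor, the worst-case cost of computing the conditional support after multiple testing is quadratic. For rank-based rules and Gaussian statistics, the expected cost per unit window is nearly linear.

We have not optimised the power of the logarithm in Theorem~\ref{thm:main} or implemented Algorithm~\ref{alg:search}, and we make no claim about its speed for moderate $m$. We leave open whether the dependence on $\mu$ and $\omega$ in part (b) is needed, whether a similar result holds for bootstrap thresholds, and where between $m^{3/2}$ and $m^2$ the largest number of intervals lies for the Holm and Benjamini--Hochberg procedures.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.
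\item Benjamini, Y. and D. Yekutieli (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.
\item Bentley, J. L. and T. A. Ottmann (1979). Algorithms for reporting and counting geometric intersections. \emph{IEEE Trans. Comput.} C-28, 643--647.
\item Brady, M. L. (1998). A fast discrete approximation algorithm for the Radon transform. \emph{SIAM J. Comput.} 27, 107--119.
\item Duy, V. N. L. and I. Takeuchi (2022). More powerful conditional selective inference for generalized lasso by parametric programming. \emph{J. Mach. Learn. Res.} 23.
\item Dzemski, A., R. Okui and W. Wang (2025). Inference on effect size after multiple hypothesis testing. arXiv:2503.22369.
\item Fithian, W. and L. Lei (2022). Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.} 50, 3091--3118. arXiv:2007.10438.
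\item G\"otz, W. A. and H. J. Druckm\"uller (1996). A fast digital Radon transform: an efficient means for evaluating the Hough transform. \emph{Pattern Recognit.} 29, 711--718.
\item Holm, S. (1979). A simple sequentially rejective multiple test procedure. \emph{Scand. J. Statist.} 6, 65--70.
\item Katsuoka, T., T. Shiraishi, S. Nishino and I. Takeuchi (2026). Automatic statistical test for rationally expressible algorithms by selective inference, with applications to feature selection. arXiv:2608.04667.
\item Lee, J. and Z. Ren (2024). Boosting e-BH via conditional calibration. arXiv:2404.17562.
\item Lee, J. D., D. L. Sun, Y. Sun and J. E. Taylor (2016). Exact post-selection inference, with application to the lasso. \emph{Ann. Statist.} 44, 907--927.
\item Milnor, J. (1964). On the Betti numbers of real varieties. \emph{Proc. Amer. Math. Soc.} 15, 275--280.
\item Reid, S., J. Taylor and R. Tibshirani (2017). Post-selection point and interval estimation of signal sizes in Gaussian samples. \emph{Canad. J. Statist.} 45, 128--148.
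\item Romano, J. P. and M. Wolf (2005). Stepwise multiple testing as formalized data snooping. \emph{Econometrica} 73, 1237--1282.
\item Sharir, M. and P. K. Agarwal (1995). \emph{Davenport--Schinzel Sequences and Their Geometric Applications}. Cambridge University Press.
\item Spielman, D. A. and S.-H. Teng (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51, 385--463.
\end{list}
\endgroup

\appendix
\section*{Overview of the appendix}

Appendix~\ref{app:alg} completes the description of the combined algorithm. Appendix~\ref{app:proofs} proves the theorems. Appendix~\ref{app:lemmas} contains the probabilistic analysis of one window. In the analysis of Algorithm~\ref{alg:search} we assume that $m$ exceeds a large absolute constant, since Algorithm~\ref{alg:sweep} handles bounded $m$ in constant time. The letter $C$ denotes absolute constants that may change from line to line. Numbered constants are absolute and fixed.

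\section{Details of the near-linear algorithm}\label{app:alg}

\subsection{The rounding test}

\begin{lemma}\label{lem:test}
Let $Q=J\times\bar I$ have side $\delta$ and $n_Q>\Lambda^2$. Let $g$ be the least power of two with $g^2\ge n_Q\Lambda$, and put $\varepsilon=(3+\log_2g)\delta/g$. There is a test that takes $O(n_Q\Lambda^2)$ time and has the following properties. If it clears $Q$, no level in $I$ fails at any $t\in J$. If it does not, then $N(t,\gamma_k+\varepsilon)<k+k_0$ for some $t\in J$ and $\gamma_k\in I$.
\end{lemma}

\begin{proof}
Rescale $Q$ to $[0,g]^2$, which preserves slopes. Over $[0,g]$ the stored lines have heights in $[-g,2g]$. Replace each by the segment whose end heights $(i,j)$ are its own, rounded down to integers. This lowers it by at most one, and $|i-j|\le g$.

Now halve the time interval repeatedly. A segment $(i,j)$ becomes $(i,\lfloor(i+j)/2\rfloor)$ on the left half and $(\lfloor(i+j)/2\rfloor,j)$ on the right half. Each step lowers it by at most $1/2$. Heights stay in $[-g,2g]$, and by induction $|i-j|\le L$ on an interval of length $L$. We store only the multiplicity of each pair $(i,j)$. This is a table of size $O(gL)$, from which the tables of the two halves are found in $O(gL)$ time. There are $g/L$ intervals of length $L$, so all tables take $O(n_Q+g^2\log g)$ time.

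On each unit interval, replace $(i,j)$ by the constant $v=\min(i,j)$. A line $\ell$ is then represented there by an integer $v$ with
\[
\ell(t)-2-\log_2g\le v\le\ell(t)\quad\text{throughout the interval.}
\]
For each $j=0,\dots,g-1$ such that $[j,j+1)$ contains a level, find by binary search the largest index $k(j)$ of such a level. Clear $Q$ if
\[
b_Q+\#\{\text{stored lines with }v\ge j+1\}\ge k(j)+k_0
\]
for all these $j$ and all unit intervals. With cumulative sums this takes $O(g^2+g\Lambda)$ time. For $t$ in the unit interval and $\gamma\in[j,j+1)$, the left side is at most $N(t,\gamma)$ and at least $N(t,\gamma+3+\log_2g)$. Both properties follow.
\end{proof}

\subsection{Correctness and cost of the search}

\begin{lemma}\label{lem:cost}
If Algorithm~\ref{alg:search} splits $J\times\bar I$, there is $t\in J$ at which no level above $I$ fails. If the algorithm halts, its output is correct at all but finitely many times. If it splits at most polynomially many squares, its running time is
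\[
O\Big(\Lambda^3\Big(m+\sum_{Q\ \mathrm{split}}n_Q\Big)\Big).
\]
\end{lemma}

\begin{proof}
At any stage, ignore the finitely many times that have occurred as endpoints. Over any other time $t$, the squares at which the recursion stops are handled from top to bottom. Cleared squares contain no failure. By induction, when $J\times\bar I$ is reached, a time $t\in J$ lies in $U$ exactly if no level above $I$ fails at $t$, and all recorded values are correct. This gives the first two claims.

In Step (B), $b_Q\le N\le b_Q+n_Q$ on $Q$. Let $k'$ be the first index of a level in $I$ with $k'+k_0>b_Q$. Earlier levels in $I$ never fail on $J$, and if there is no such index then none does. Level $k'+n_Q$ always fails if it lies in $I$. So only the levels $k',\dots,k'+n_Q$ matter. We sort their $O((n_Q+1)^2)$ crossings with the stored lines and scan them, keeping the failing levels in a balanced tree. We also keep the intervals of $U$ in a balanced tree. Removing an interval from $U$ creates at most one new component, so it has amortised cost $O(\Lambda)$. Step (B) thus costs $O((n_Q+1)^2\Lambda)=O((n_Q+1)\Lambda^3)$.

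Step (A) costs $O(\Lambda)$, Step (C) costs $O(n_Q\Lambda^2)$, and the data of the four quarters are found in $O(n_Q)$ time. We charge each quarter to its parent. There are at most $m$ unit squares, each line meets at most three of them, and their data are found by sorting.
\end{proof}

\subsection{Covering the real line}\label{app:cover}

Let $M$ be the least power of two with $M\ge1+c_1+\|x\|_\infty$, and let $a_{\min}$ be the smallest nonzero $|a_h|$. (If $a=0$, nothing depends on $t$.) Cover $[-M,M]$ by $2M$ unit windows.

For $L=M,2M,4M,\dots$ with $L\le M/a_{\min}$, consider $[L,2L]$ and $[-2L,-L]$. On either interval, a statistic with $|a_h|L>M$ exceeds $c_1$ in absolute value and has the sign of $a_ht$. Each of its lines therefore stays above all levels or below all levels. Delete these lines, and reduce $k_0$ by the number of them that lie above. Cut the interval into $M$ equal windows and rescale each to unit length. The remaining slopes become $a_hL/M\in[-1,1]$.

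Beyond the last of these intervals, $|t|>M/a_{\min}$, so $R$ is constant on each of the two remaining half-lines. In total we use $O(M\log(2/a_{\min}))$ windows.

\section{Proofs of results in the main text}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
The sign of $y_h(t)-y_{h'}(t)$ is that of a polynomial of degree at most two; for two-sided tests, use $y_h^2-y_{h'}^2$. A swap corrects the relative order of one pair and alters that of no other pair. Each pair is therefore swapped at most twice, however simultaneous swaps are ordered. A swap changes at most three queue entries and the single set $A_{j+1}$. Steps (A) and (B) thus take $O(m^2\log m)$ time and create $O(m^2)$ records.

Once all swaps at time $t$ are done, the list is sorted immediately after $t$, and by continuity at $t$. Give each record a lifetime of the form $[t,t')$, possibly empty or unbounded. The records alive at any time then describe exactly the comparisons made by the rule. Scores are convex in $t$, so a record fails on a subinterval of its lifetime. Step (C) therefore sorts $O(m^2)$ times. It keeps the passing positions, the failing positions and the positions of $S$ in balanced trees, at a cost of $O(\log m)$ per update. Step (D) is correct because $\hat S(t)$ consists of the first $R(t)$ positions.

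For a step-down rule, $\hat S=S$ holds if and only if $y_h<\bar x(S^{\mathsf c})$ for all $h\notin S$ and the step-down rule on $S$ with thresholds $A\mapsto\bar x(A\cup S^{\mathsf c})$ rejects all of $S$. Necessity is clear. For sufficiency, monotonicity shows that these conditions place $S$ in the first $|S|$ positions. The first condition defines an interval that is found in $O(m)$ time, and the second is a problem of size $|S|$.

For the Romano--Wolf rule, $\bar x(A)$ is a fixed order statistic of the $B$ bootstrap maxima over $A$. Store these maxima for each $A_j$. After a swap, those for $A_{j+1}$ follow from those for $A_{j+2}$ and the new occupant of position $j+1$. With linear-time selection, the new threshold costs $O(B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $a_s=1$ and $|a_h|<1$ for $h\ne s$, then $\Omega=aa'+\operatorname{diag}(1-a_h^2)$ is a positive definite correlation matrix with $s$-th column $a$. All statistics below are positive on the times considered, so one-sided and two-sided tests agree.

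(a) Let $S$ contain all effects. By monotonicity, a step-down rule rejects everything if and only if $\max_{h\in A}y_h\ge\bar x(A)$ for every nonempty $A$. Put $H=pq+3$ and take the statistics
\[
H+2iq+t\quad(1\le i\le p),\qquad H+2j-t\quad(1\le j\le q).
\]
All exceed one on $[-pq,1]$. If $A$ contains statistics of only one kind, put $\bar x(A)=1$. Otherwise let $i$ and $j$ be the largest indices of the two kinds in $A$ and put $\bar x(A)=H+iq+j+\frac14$. This function is monotone, and in the second case
\[
\max_{h\in A}y_h(t)-\bar x(A)=|t-(j-iq)|-\tfrac14 .
\]
The numbers $j-iq$ are the $pq$ integers $1-pq,\dots,0$. At each of them some inequality fails strictly. At the $pq+1$ adjacent half-integers all hold strictly. These facts persist near those times, and they persist if we let $s$ be one of the rising statistics and shrink all other slopes slightly.

(b) Put $n=m-1$. For $k\le n$, let $\gamma_k=c_{k+1}$ for a step-down rule and $\gamma_k=-c_{m+1-k}$ for a step-up rule. We construct $n$ lines for which the set
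\[
G=\{t\in[0,q]:N(t,\gamma_k)\ge k\text{ for all }k\le n\},\qquad q=\lfloor n/(100K)\rfloor,
\]
has many components. For a step-down rule these lines are statistics and $S$ contains all effects. For a step-up rule their negatives are statistics and $S=\{s\}$. In both cases we stretch time until all slopes lie in $(-1,1)$ and add a statistic $s$ of slope one that stays above $c_1$. The support then agrees with the stretched $G$ on the stretched interval, up to finitely many points.

\emph{Moving lines.} Let $k_1=\lceil n/2\rceil$ and $k_2=k_1+q$. Measure depth downwards, in units of twice the largest gap in the hypothesis, and let $\zeta_k$ be the depth of $\gamma_k$. For $n/4\le k\le3n/4$ the increments of $\zeta_k$ lie in $[1/(2K),1/2]$. The origin will be chosen so that $\zeta_{k_1}\in[0,1)$. Then $0\le\zeta_k\le q$ for $k_1\le k\le k_2$.

For some $\xi\in[\frac13,\frac23]$, take $4q$ lines with depths
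\[
\frac{i-t}{\xi}\quad\text{and}\quad\frac{i+t-q}{1-\xi},\qquad i=1,\dots,2q .
\]
For $t\in[0,q]$ these depths lie in $[-3q,6q]$, hence strictly between $\zeta_{\lceil n/4\rceil}$ and $\zeta_{\lfloor3n/4\rfloor}$. For $\zeta\le q$, the number of them that are at most $\zeta$ is at least
\begin{equation}\label{eq:moving}
\lfloor\xi\zeta+t\rfloor+\lfloor(1-\xi)\zeta+q-t\rfloor
=q+\lfloor\zeta\rfloor-\ind\{\fr(\xi\zeta+t)>\fr(\zeta)\},
\end{equation}
with equality if $\zeta\ge0$.

Let $w=\lfloor\sqrt q/10\rfloor$ and $\epsilon=1/(100w)$, so that $\epsilon q\ge w$. By averaging over the origin, we can choose it so that a set $\mathcal K$ of $w$ indices in $(k_1,k_2]$ satisfies $\fr(\zeta_k)\ge1-\epsilon$. If the gaps are equal, we may instead take $w=\lfloor q/2\rfloor$, $\epsilon=1/(100w)$ and $\zeta_{k_1}=1-\epsilon$, since every second index then qualifies.

\emph{Constant lines.} For $k_1\le k\le k_2$, put $f_k=k-q-\lfloor\zeta_k\rfloor+\ind\{k\notin\mathcal K\}$. This sequence is nondecreasing, because $\lfloor\zeta_k\rfloor-\lfloor\zeta_{k-1}\rfloor$ is at most one and is zero for $k\in\mathcal K$. Also $f_{k_1}=k_1-q+1$ and $f_{k_2}\le n-4q$. Place the remaining $n-4q$ lines horizontally. Put $f_{k_1}$ just above $\gamma_1$, put $f_k-f_{k-1}$ strictly between $\gamma_{k-1}$ and $\gamma_k$ for $k_1<k\le k_2$, and put the rest strictly between $\gamma_{k_2}$ and $\gamma_{k_2+1}$.

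The constant lines alone give $N(t,\gamma_k)\ge k$ for $k\le k_1-q$ and for $k_2<k\le3n/4$. For $k>3n/4$, all lines are above $\gamma_k$. For $k_1-q<k<k_1$, \eqref{eq:moving} gives $N(t,\gamma_k)\ge k_1+\lfloor\zeta_k\rfloor\ge k$. For $k_1\le k\le k_2$,
\[
N(t,\gamma_k)=k+\ind\{k\notin\mathcal K\}-\ind\{\fr(\xi\zeta_k+t)>\fr(\zeta_k)\}.
\]
Thus $G$ is obtained from $[0,q]$ by removing, for each $k\in\mathcal K$, nonempty open intervals of length at most $\epsilon$ with right endpoints $-\xi\zeta_k+\mathbb Z$.

\emph{Separating the holes.} For large $m$ we have $\epsilon<1/(2K)$, so distinct $k,k'\in\mathcal K$ satisfy $|\zeta_k-\zeta_{k'}|\ge1/2$. Take $\xi$ uniform on $[\frac13,\frac23]$. Then $\xi(\zeta_k-\zeta_{k'})$ is uniform on an interval of length at least $1/6$. It lies within $2\epsilon$ of an integer with probability at most $28\epsilon$. Since $28\epsilon w<1/2$, some $\xi$ leaves at least $w/2$ indices whose right endpoints are more than $2\epsilon$ from those of all other indices. Each such endpoint in $(0,q)$ ends a hole and starts an interval of $G$ of positive length. So $G$ has at least $(q-1)w/2$ intervals, which gives both bounds.

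Finally, for the three named procedures at a fixed nominal level, $c_k=\Phi^{-1}(1-\beta_k)$, where $\beta_k$ and $\beta_{k+1}-\beta_k$ each vary by a bounded factor over $m/5\le k\le4m/5$. Let $\phi=\Phi'$. The function $\beta\mapsto\phi(\Phi^{-1}(1-\beta))$ is concave and increasing on $(0,1/2)$ and vanishes at zero, so it also varies by a bounded factor. The hypothesis on the gaps follows from the mean value theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a rank-based rule with $1\le R<m$ we have $y_{\pi(R)}\ge c_R\ge c_{R+1}>y_{\pi(R+1)}$. This gives \eqref{eq:recover}; the cases $R=0$ and $R=m$ are immediate. The lower envelope of $N$ continuous functions on $\mathbb R$, any two of which meet at most twice at points computable in constant time, has at most $2N-1$ pieces and can be found in $O(N\log N)$ time (Sharir and Agarwal 1995). This applies to the scores once duplicates are removed. Hence the support follows from $k^*$ in time $O(m\log m)$ plus the number of pieces of $k^*$. Correctness and the worst-case bound now follow from Lemma~\ref{lem:cost} and Theorem~\ref{thm:sweep}.

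Put $\sigma=\sqrt\lambda\le1$. If $\sigma<1/m$, the worst-case bound already implies (a) and (b). Otherwise write $X=Y+\sigma G$, with $G$ standard Gaussian and independent of $Y$, and condition on $Y$. Lemma~\ref{lem:window} below then applies to every fixed window and every fixed $s$. Take a fixed family of at most $D$ windows for each $s$. Outside an event of probability $Dm\cdot m^{-4}$, each of these searches takes $O(\sigma^{-1}m\Lambda^{15/2})$ time. On that event the combined algorithm takes $O(m^2\Lambda)$ time. The expected cost is therefore $O(D\sigma^{-1}m\Lambda^{15/2})$, however $s$ and $S$ are chosen. Taking $D=2\lceil T\rceil$ proves (a).

For (b), the number $M$ of Appendix~\ref{app:cover} is at most $\bar M=2(1+c_1+\|\mu\|_\infty+5\sqrt\Lambda)$ outside an event of probability $m^{-10}$, which contributes $O(1)$ to the expected time. For each fixed value of $M$ and $s$, the windows, the deleted lines and the values of $k_0$ do not depend on $X$. Take the family formed by all powers of two $M\le\bar M$. It has $D=O(\bar M\log(2/\omega))$, which proves (b).
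\end{proof}

\section{Technical lemmas}\label{app:lemmas}

Throughout this appendix there are at most $m$ independent Gaussian variables $x_h$, with arbitrary means and variance $\sigma^2$, where $1/m\le\sigma\le1$. The lines are either the $x_h+a_ht$ or the pairs $\pm(x_h+a_ht)$. The slopes $a_h\in[-1,1]$, the integer $k_0$ and the levels are not random, and no level is zero.

\begin{lemma}[Cost of one window]\label{lem:window}
With probability at least $1-m^{-4}$, Algorithm~\ref{alg:search} halts in time $O(\sigma^{-1}m\Lambda^{15/2})$.
\end{lemma}

We prove this after three further lemmas. Let $\eta$ be the power of two with
\[
\frac{\sigma}{40\sqrt\Lambda}<\eta\le\frac{\sigma}{20\sqrt\Lambda}.
\]
A \emph{tile} is a square of side $\eta$ inside one of the initial unit squares. Fix a tile with centre $(t_0,c_0)$, and consider the rectangle $\mathcal R=\{|t-t_0|\le\eta/2,\ |c-c_0|\le2\eta\}$.

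For a line $\ell$, put $u_\ell(t,c)=(c-\mathbb E\ell(t))/\sigma$ and $u_\ell^0=u_\ell(t_0,c_0)$. On $\mathcal R$ we have $|u_\ell-u^0_\ell|\le1/(8\sqrt\Lambda)$. Call $\ell$ \emph{near} if $|u_\ell^0|\le6\sqrt\Lambda$. For a near line,
\begin{equation}\label{eq:density}
\phi(u_\ell(t,c))=\phi(u_\ell^0)\,e^{\psi_\ell(t,c)},\qquad|\psi_\ell|\le1\text{ on }\mathcal R,
\end{equation}
where $\psi_\ell$ is a polynomial of degree two. Define
\[
\rho=\frac1\sigma\sum_{\ell\text{ near}}\phi(u_\ell^0),\qquad
F(t,c)=\sum_{\ell\text{ near}}\big(1-\Phi(u_\ell(t,c))\big).
\]
Then $\rho\eta\le m$, and $\rho/e\le-\partial_cF\le e\rho$ on $\mathcal R$. None of these objects is random.

\begin{lemma}[Local fluctuations]\label{lem:conc}
With probability at least $1-m^{-10}$, the following holds for all points $p,p'\in\mathcal R$ with heights within $3\eta/2$ of $c_0$, where $\tau=\|p-p'\|_\infty$:
\begin{equation}\label{eq:conc}
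|N(p)-N(p')-F(p)+F(p')|\le C\big(\sqrt{\rho\tau\Lambda}+\Lambda\big).
\end{equation}
\end{lemma}

\begin{proof}
Outside an event of probability $2m^{-11}$, every $x_h$ is within $5\sigma\sqrt\Lambda$ of its mean. Lines that are not near then miss $\mathcal R$ and cancel from $N(p)-N(p')$. So it suffices to treat the count $N^\circ$ of near lines, whose mean is $F$.

For fixed $p,p'\in\mathcal R$, a near line is counted at exactly one of the two points with probability at most $2e\tau\phi(u^0_\ell)/\sigma$, by \eqref{eq:density}. Grouping lines by $h$ writes $N^\circ(p)-N^\circ(p')$ as a sum of independent terms, bounded by two, with total variance at most $4e\rho\tau$. Bernstein's inequality gives \eqref{eq:conc} for $N^\circ$ with failure probability $m^{-20}$. Take a union bound over the $O(m^4)$ pairs of points of a grid of mesh $\eta/m$ on $\mathcal R$.

For a general $p=(t,c)$, choose a grid time within $\eta/m$ of $t$. At that time choose grid points $p^+$ above $c$ and $p^-$ below $c$, at distances from $c$ between $\eta/m$ and $2\eta/m$. Slopes are at most one, so $N^\circ(p^+)\le N^\circ(p)\le N^\circ(p^-)$, and likewise for $F$. Moreover $F(p^-)-F(p^+)\le4e\rho\eta/m\le4e$. Replacing $p$ and $p'$ by such grid points increases $\rho\tau$ by at most four. This extends the bound to all $p,p'$, with a larger $C$.
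\end{proof}

Now divide the tile into $r\times r$ squares of side $\delta=\eta/r$, where $r$ is a power of two. Put
\[
\nu=\rho\delta,\qquad\kappa=\sqrt{\nu\Lambda}.
\]
If $\nu\ge\Lambda$, then $\kappa\ge\Lambda$ and $r\le m$. For a row $I$ that contains a level, define its \emph{slack}
\[
W_I(t)=\min_{k:\,\gamma_k\in I}\big(N(t,\gamma_k)-k-k_0\big).
\]
The next lemma says that, at a fixed time, few rows come close to failing before one fails by a wide margin.

\begin{lemma}[Few near failures]\label{lem:few}
Let $\nu\ge\Lambda$ and $E=C'\kappa$ for an absolute constant $C'\ge1$. Fix a time $t$ in the tile and a nonrandom set $\mathcal I$ of its rows, each containing a level. With probability at least $1-m^{-10}$, at most $C\Lambda^3$ rows $I\in\mathcal I$ satisfy
\begin{equation}\label{eq:near}
W_I(t)\le E\quad\text{and}\quad W_{I'}(t)\ge-E\ \text{ for all }I'\in\mathcal I\text{ above }I .
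\end{equation}
\end{lemma}

\begin{proof}
\emph{Independent points.} For levels $c$ in the tile, $N(t,c)$ equals a constant plus $\#\{h:H_h\ge c\}$, with independent $H_h$. For single lines, $H_h=x_h+a_ht$. For pairs, $H_h=|x_h+a_ht|$ if the tile lies above zero and $H_h=-|x_h+a_ht|$ if it lies below. In each case the density of $H_h$ on the heights of the tile is the sum of the densities of its lines. By \eqref{eq:density} it is bounded below there by a constant $q_h$, with $\sum_hq_h=\rho/e$. We use the standard splitting of a density. With probability $q_h\eta$, the point $H_h$ is \emph{marked} and drawn uniformly from the heights of the tile. Otherwise it is drawn from the residual distribution.

\emph{Independent slacks.} Let $d=\lceil C_3\Lambda^2\rceil$, with $C_3$ chosen below. Discard the top $d$ and bottom $d$ rows of the tile. Divide the other rows of $\mathcal I$ into classes by their position modulo $2d+1$, and fix a class. For a row $I$ in it, let $B_I$ be the union of the $d$ rows just above $I$ and the $d$ rows just below. The sets $I\cup B_I$ are disjoint within the class.

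The number $n_I$ of marked points in $B_I$ is a sum of independent indicators with mean $2d\nu/e$. By Chernoff's bound, $n_I\ge d\nu/e$ outside an event of probability $m^{-20}$. Condition on the marks and on all positions, except that for a marked point in some $B_I$ we reveal only $I$. Each hidden point lies above or below its row with equal probability, independently of the others. Its side has no effect on any other row of the class. So the slacks of the class are conditionally independent, and $W_I(t)$ is a constant plus a variable $V_I\sim\mathrm{Bin}(n_I,\frac12)$. Probabilities below are conditional, and we assume $n_I\ge d\nu/e$.

\emph{A small slack is often very negative.} Put $w=\lfloor2E\rfloor+1$ and $v=\sqrt{10n_I\Lambda}$. Since $w\le C\sqrt{n_I/(C_3\Lambda)}$, a large enough $C_3$ ensures
\[
w\big(4(v+w)+2\big)\le n_I/2 .
\]
Let $f$ be the probability function of $V_I$. For $n_I/2-v-w\le i\le n_I$,
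\[
\frac{f(i-1)}{f(i)}=\frac{i}{n_I-i+1}\ge1-\frac{4(v+w)+2}{n_I}.
\]
Multiplying $w$ such ratios gives $f(j-w)\ge f(j)/2$ for all $j\ge n_I/2-v$. Hoeffding's inequality gives $P(V_I<n_I/2-v)\le m^{-20}$. Summing over $j$, we obtain
\[
P(W_I(t)<-E)\ge P(W_I(t)\le E-w)\ge\tfrac12\big(P(W_I(t)\le E)-m^{-20}\big).
\]

Discard the rows with $P(W_I(t)\le E)<2m^{-20}$, at a cost of $2m^{-20}$ in probability for each. Every other row has $P(W_I(t)<-E\mid W_I(t)\le E)\ge1/4$. Condition further on which of these rows have slack at most $E$. The slacks remain independent. If more than $k$ of them satisfy \eqref{eq:near}, then the highest $k$ rows with slack at most $E$ all have slack at least $-E$. This has probability at most $(3/4)^k\le m^{-20}$ for $k=\lceil70\Lambda\rceil$.

There are at most $m$ rows and at most $m$ nonempty classes. So the total number of rows satisfying \eqref{eq:near} is at most $2d+(2d+1)k=O(\Lambda^3)$, outside an event of probability $4m^{-19}$.
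\end{proof}

To pass from a fixed time to a whole column, we must also treat squares on which the expected count changes quickly with time. We count those along rows.

\begin{lemma}[Number of split squares]\label{lem:split}
With probability at least $1-3m^{-9}$, the following holds in the tile for every $\delta\le\eta$. If $\nu<\Lambda$, no square of side $\delta$ is split. Otherwise at most $Cr\Lambda^3$ are split, and each has $n_Q\le C\nu$.
\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{lem:conc}.

\emph{Properties of a split square.} Let $Q=J\times[c,c+\delta]$, and let $t$ be the midpoint of $J$. Then
\[
N(t,c)-N(t,c+\delta)\le n_Q\le N(t,c-\delta/2)-N(t,c+2\delta).
\]
By \eqref{eq:conc} and the bounds on $\partial_cF$,
\[
\nu/e-C(\sqrt{\nu\Lambda}+\Lambda)\le n_Q\le C(\nu+\Lambda).
\]
A split square has $n_Q>\Lambda^2$. For large $m$ this forces $\nu\ge\Lambda^2/C\ge\Lambda$ and $\nu/C\le n_Q\le C\nu$.

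From now on fix $\delta$ with $\nu\ge\Lambda$. For a split square, the number $\varepsilon$ in Lemma~\ref{lem:test} satisfies $\varepsilon\le\delta$ and $\rho\varepsilon\le C\nu\Lambda/g\le C\kappa$. By \eqref{eq:conc}, $N(t,\gamma)-N(t,\gamma+\varepsilon)\le C_0\kappa$ for $(t,\gamma)\in Q$. Lemmas~\ref{lem:test} and~\ref{lem:cost} now show that a split square $J\times\bar I$ has two properties:
\begin{enumerate}[label=(\roman*),nosep]
\item $W_I(t)\le C_0\kappa$ for some $t\in J$;
\item at some $t\in J$, no level above $I$ fails.
\end{enumerate}
By (ii), each column has at most one split square with $W_I<0$ throughout $J$. Setting aside these at most $r$ squares, we may also assume
\begin{enumerate}[label=(\roman*),nosep,start=3]
\item $W_I(t)\ge0$ for some $t\in J$.
\end{enumerate}

\emph{Classifying the squares.} In $\partial_tF$, replace each factor $e^{\psi_\ell}$ from \eqref{eq:density} by its Taylor polynomial in $\psi_\ell$ of order $\lceil\Lambda\rceil$. This gives a nonrandom polynomial $P(t,c)$ of degree $O(\Lambda)$ such that, on the tile,
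\[
|P-\delta\,\partial_tF|\le\frac{e\nu}{(\lceil\Lambda\rceil+1)!}\le1 .
\]
Let $C_1$ be a large constant. Choose $A\in[C_1\kappa,2C_1\kappa]$ so that $P^2-A^2$ does not vanish identically on any of the $2(r+1)$ grid lines. This excludes only finitely many values. Call a square \emph{mixed} if it meets the zero set of $P^2-A^2$. Any other square is connected and avoids this set. It is therefore \emph{slow} ($|P|<A$ throughout), \emph{rising} ($P>A$) or \emph{falling} ($P<-A$).

\emph{Mixed squares.} Let $D=O(\Lambda)$ be a positive integer bounding the degree of $P^2-A^2$. Each grid line contains at most $D$ zeros, so at most $8D(r+1)$ squares have a zero on their boundary. Every other mixed square contains an entire component of the zero set. The zero set of a real polynomial of degree at most $D$ in two variables has at most $D(2D-1)$ components (Milnor 1964, Theorem~2). The number of mixed squares is thus at most
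\[
\min\{r^2,\ 16Dr+2D^2\}\le18Dr=O(r\Lambda).
\]

\emph{Rising and falling squares.} Adjacent squares that are not mixed have the same type. The rows therefore contain $O(r\Lambda)$ maximal runs of rising or falling squares in total. Take a rising run in row $I$ and times $t<t'$ in it with $j=(t'-t)/\delta\ge1$. For every level $\gamma\in I$, \eqref{eq:conc} gives
\[
N(t',\gamma)-N(t,\gamma)\ge j(A-1)-C(\sqrt j\,\kappa+\Lambda)>C_0\kappa ,
\]
provided $C_1$ is large enough. Hence $W_I(t')>W_I(t)+C_0\kappa$. If two nonadjacent squares of the run satisfied (i) and (iii), we would get a contradiction by using (iii) in the left one and (i) in the right one. So at most two squares of the run satisfy both. Falling runs are treated by reversing time. These types contribute $O(r\Lambda)$ split squares.

\emph{Slow squares.} Fix a column $J$ with left endpoint $t_J$. Let $\mathcal I$ be the set of rows that contain a level and whose square in this column is slow. This set is not random. For $I\in\mathcal I$ and $t\in J$, \eqref{eq:conc} gives
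\[
|W_I(t)-W_I(t_J)|\le A+1+C(\kappa+\Lambda)\le C_2\kappa .
\]
By (i) and (ii), the row of a split slow square satisfies \eqref{eq:near} at time $t_J$ with $E=(C_0+C_2)\kappa$. Lemma~\ref{lem:few} bounds their number by $C\Lambda^3$ in each column, hence by $Cr\Lambda^3$ in total.

The scales with $\nu\ge\Lambda$ have at most $2m$ columns altogether. So all events used above hold with probability at least $1-(2m+1)m^{-10}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
There are at most $m/\eta^2\le Cm^3\Lambda$ tiles. With probability at least $1-m^{-4}$, the conclusion of Lemma~\ref{lem:split} holds in all of them. Only polynomially many squares are then split, and we bound the sum in Lemma~\ref{lem:cost}.

A line meets at most three squares in each column. Squares of side $\delta>\eta$ therefore contribute at most $\sum_{\delta>\eta}6m/\delta=O(m/\eta)$.

In one tile, each scale contributes at most $Cr\Lambda^3\nu=C\rho\eta\Lambda^3$. Since $\rho\eta\le m$, only $O(\Lambda)$ scales have $\nu\ge\Lambda$. The tile thus contributes $O(\rho\eta\Lambda^4)$. For every real $u$, unimodality of $\phi$ gives
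\[
\sum_{j\in\mathbb Z}\frac\eta\sigma\,\phi\Big(u+\frac{j\eta}{\sigma}\Big)\le1+\frac\eta\sigma\,\phi(0)\le2 .
\]
Hence the values $\rho\eta$ sum to at most $4m$ over each of the $1/\eta$ columns of tiles. It follows that $\sum_{Q\ \mathrm{split}}n_Q=O(m\Lambda^4/\eta)$. By Lemma~\ref{lem:cost}, the running time is $O(m\Lambda^7/\eta)=O(\sigma^{-1}m\Lambda^{15/2})$.
\end{proof}

\end{document}
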